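\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,fullpage}

\newcommand{\hatb}{\hat{\beta}}
\newcommand{\by}{\underline{y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Present Bias and the Timing of Choices:\\ A Short Proof of Non-Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who leaves a task until the deadline may be procrastinating, or she may be waiting for a convenient day. Heidhues and Strack showed that completion times cannot separate these explanations. Any weakly increasing sequence of conditional completion probabilities in $(0,1)$ is generated by some i.i.d.\ payoff distribution, whatever the present bias of a sophisticated or fully naive agent. The penalty for missing the deadline is finite, and for the naive agent it must be strictly negative. We prove both cases with one explicit recursion whose only free parameter is the mean payoff. For a sophisticated agent every sufficiently large mean works, and for a naive agent the intermediate value theorem supplies one. No lattice fixed-point theorem or stochastic-dominance comparison is needed. A variant of the recursion covers every degree of partial naivete when the penalty is finite and strictly negative.
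\end{abstract}

\section{Introduction}

Tax returns and fines are often dealt with at the last moment, and present bias is a leading explanation \citep{akerlof}. The standard model of this bias is quasi-hyperbolic discounting \citep{phelpspollak,laibson}, combined with possibly mistaken beliefs about one's own future behavior \citep{or1999,or2001}. It has been fitted to field data on completion times, for instance by \citet{martinez}. An unbiased agent also delays, however, if she hopes that the task will be less costly on a later day.

\citet{hs2019,hs2021}, henceforth HS, prove that an analyst who does not restrict the distribution of the task's payoff cannot tell these motives apart.\footnote{Theorem numbers and descriptions of proofs refer to the 2019 preprint. The abstract of the published article announces the result for the same two types of agents. In related work, \citet{heffetz} study present bias and forgetting in tasks with several deadlines, and \citet{abbring} obtain set identification for sophisticated agents from exclusion restrictions and a known shock distribution.} Fix the agent's time preferences and any weakly increasing conditional completion probabilities strictly between zero and one. Their main result is that some time-invariant payoff distribution produces exactly these probabilities. Their Theorem 2 treats a sophisticated agent with any finite penalty for missing the deadline. Their Theorem 3 treats a fully naive agent with a strictly negative penalty and a long-run discount factor below one.

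The difficulty is a circularity: the data dictate how much probability lies between the agent's cutoffs, while the cutoffs depend on the distribution. HS resolve it separately for the two agents. For the sophisticated agent they derive a second-order difference equation for mass points and use a geometric-series estimate to keep its solution ordered. For the naive agent they apply Tarski's theorem to an operator on a lattice of continuation values. That argument draws on their monotonicity theorem, a strict version of it, and a lemma on first-order stochastic dominance.

This paper replaces both arguments with one elementary construction. Two ingredients come from HS. Their naive proof spreads the required probability uniformly between consecutive cutoffs, and their sophisticated proof works upward from the lowest payoff and fixes the highest one last. Two more are standard: writing the value of search as the mean plus a lower-tail term, as is common in the model of \citet{mccall}, and tuning one parameter to meet an end condition, as in the shooting method for boundary value problems. What we add is the observation that the circularity also disappears for a naive agent if her continuation values are kept non-positive. The \emph{same} recursion then serves both agents, and a term-by-term comparison shows that its solution is ordered.

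Section \ref{sec:setup} describes the model, and Section \ref{sec:example} gives a numerical example. Section \ref{sec:value} derives the equation for the value of waiting. Section \ref{sec:main} presents the construction and Theorem \ref{thm:main}, which contains both theorems of HS and also allows the naive agent a long-run discount factor of one. Section \ref{sec:partial}, which the main proof does not use, turns to the partially naive agents whom the theorems of HS do not cover. It reaches the same conclusion for them, provided that the penalty is strictly negative or the agent does not underestimate her bias. Section \ref{sec:discussion} concludes. Proofs not given in the text are in the Appendix, and none relies on a result of HS.

\section{Setup}\label{sec:setup}

The model is that of HS. An agent may complete a task in at most one of the periods $1,\ldots,T$. In period $t$ she observes a payoff $y_t$. Her flow utility is $u_t=y_t$ if she completes the task in that period and $u_t=0$ otherwise. The payoffs are independent draws from a distribution $F$ that she knows, and $y$ denotes a generic draw. If she never completes the task, she receives the penalty $u_{T+1}=\by/(\beta\delta)$, where $\by\in\RR$; otherwise $u_{T+1}=0$.

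Preferences and beliefs are described by $(\delta,\beta,\hatb)\in(0,1]^3$. Self $t$ maximizes the expectation of
\begin{equation}\label{eq:utility}
u_t+\beta\sum_{s=t+1}^{T+1}\delta^{s-t}u_s ,
\end{equation}
and predicts that later selves use $\hatb$ in place of $\beta$. The agent is \emph{sophisticated} if $\hatb=\beta$, \emph{fully naive} if $\hatb=1$, and \emph{partially naive} otherwise. A \emph{perception-perfect equilibrium} consists of an actual and a predicted strategy for each self. After every history, and given the predicted strategies of later selves, the actual strategy is optimal for $\beta$ and the predicted one is optimal for $\hatb$.

The analyst observes $p=(p_1,\ldots,p_T)$, where $p_t$ is the probability of completion in period $t$ given that the task is still open. As in the theorems of HS, we consider data with\footnote{The condition $p_T<1$ rules out a mandatory task, $\by=-\infty$, both there and here.}
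\begin{equation}\label{eq:data}
0<p_1\le p_2\le\cdots\le p_T<1 .
\end{equation}
We say that $F$ \emph{rationalizes} $p$ if a perception-perfect equilibrium exists and every such equilibrium generates $p$. HS assume that an indifferent self waits. Our distributions have densities, so the results hold under this or any other tie-breaking rule.

\section{An Example of Observational Equivalence}\label{sec:example}

\begin{example}\label{ex:three}
Let $T=3$ and $\delta=1$, and let missing the deadline give utility $-8$. Each agent in Table \ref{tab:example} faces a mixture of four uniform distributions and completes the task when the payoff exceeds her cutoff for the period. All three generate $p=(0.1,\,0.4,\,0.7)$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
& \multicolumn{4}{c}{Interval carrying probability} & Cutoffs in\\
\cmidrule{2-5}
Agent & $0.3$ & $0.3$ & $0.3$ & $0.1$ & periods $1,2,3$\\
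\midrule
$\beta=\hatb=1$ & $(-9,-8)$ & $(-8,0)$ & $(0,3.6)$ & $(3.6,57.6)$ & $3.6,\ 0,\ -8$\\
$\beta=\hatb=1/2$ & $(-9,-8)$ & $(-4,0)$ & $(0,1.5)$ & $(3,52.5)$ & $1.5,\ 0,\ -4$\\
$\beta=1/2,\ \hatb=1$ & $(-9,-8)$ & $(-4,-1)$ & $(-1,0)$ & $(0,26)$ & $0,\ -1,\ -4$\\
\bottomrule
\end{tabular}
\caption{A time-consistent, a sophisticated, and a fully naive agent.}
\label{tab:example}
\end{table}

For the naive agent, for instance, waiting in period 2 is worth $\EE[\max\{y,-8\}]=-2$ before $\beta$ is applied, and waiting in period 1 is worth $\EE[\max\{y,-2\}]=0$. Halving these values gives her cutoffs.
\end{example}

All three distributions come from the recursion in Section \ref{sec:main}. The proof exploits the sign pattern visible in the table: before the final period, the sophisticated agent's cutoffs are non-negative and the naive agent's are non-positive.

\section{Preliminary Analysis: The Value of Waiting}\label{sec:value}

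We measure the value of waiting before the factor $\beta$ is applied, so our $w_t$ corresponds to $v_t/\beta$ in HS. The following is their recursive characterization with the mean payoff separated out.

\begin{lemma}[Value of Waiting]\label{lem:value}
Let $F$ have a density and a finite mean. Set $w_T=\by/\beta$ and
\begin{equation}\label{eq:agent}
w_{t-1}=\delta\,\EE[y]+\delta\,\EE\big[(w_t-y)\,\ind{y\le\hatb w_t}\big],\qquad t=T,\ldots,2 .
\end{equation}
If $\PP[y>\beta w_t]=p_t$ for all $t$, then $F$ rationalizes $p$.
\end{lemma}

\begin{proof}
We show by backward induction that, if Self $t$ waits, she expects $\sum_{s>t}\delta^{s-t}u_s$ to equal $w_t$, whatever the history. For $t=T$ this follows from the definition of the penalty. Suppose it holds for $t$. Then a strategy is optimal for Self $t$ exactly if it stops when $y_t>\beta w_t$ and waits when $y_t<\beta w_t$. The same is true of her predicted strategy with cutoff $\hatb w_t$. Ties have probability zero and $y_t$ is independent of the past, so the corresponding expectation of Self $t-1$ is
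\[
\delta\,\EE\big[y\,\ind{y>\hatb w_t}+w_t\,\ind{y\le\hatb w_t}\big]=w_{t-1}.
\]
Hence these cutoff rules form an equilibrium, and every equilibrium has the completion probabilities $\PP[y>\beta w_t]$.
\end{proof}

Equation \eqref{eq:agent} starts from the payoff of completing the task tomorrow for sure and corrects for the draws that tomorrow's self is expected to reject. Payoffs above the predicted cutoff therefore enter only through the mean.

\section{One Recursion Rationalizes the Data}\label{sec:main}

Part i) of the following theorem is Theorem 2 of HS. Part ii) is their Theorem 3 without the restriction $\delta<1$.

\begin{theorem}[Non-identifiability]\label{thm:main}
Let $p$ satisfy \eqref{eq:data}, and let $(\delta,\beta)\in(0,1]^2$ and $\by\in\RR$. Suppose that either
\begin{itemize}
\item[i)] the agent is sophisticated, or
\item[ii)] the agent is fully naive and $\by<0$.
\end{itemize}
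Then $p$ is rationalized by a distribution with bounded support and a piecewise constant density.
\end{theorem}

If $T=1$, the uniform distribution on $(\by+p_1-1,\by+p_1)$ works, so from now on $T\ge2$. The plan is to announce the mean in advance, build the distribution from the bottom up, and use the highest payoffs to deliver the announced mean.

\subsection{The Construction}

Put $p_0=0$, $p_{T+1}=1$, and $f_s=p_{s+1}-p_s$ for $s=0,\ldots,T$. These weights are non-negative and sum to one, and $f_0,f_T>0$. Let $U$ be uniform on $(0,1)$, and write $x^+=\max\{x,0\}$.

Fix $\mu\in\RR$. Starting from $w_T=\by/\beta$ and $Z_T=-|w_T|-U$, define alternately numbers $w_{t-1}$ and random variables $Z_{t-1}$, which we call \emph{blocks}, by
\begin{align}
w_{t-1}&=\delta\mu+\delta\sum_{s=t}^{T}f_s\,\EE\big[(w_t-Z_s)^+\big], && t=T,\ldots,1,\label{eq:w}\\
Z_{t-1}&=\beta w_t+\beta(w_{t-1}-w_t)\,U, && t=T,\ldots,2.\label{eq:Z}
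\end{align}
Each step uses only quantities that are already defined. The block $Z_{t-1}$ is uniform between the intended cutoffs $\beta w_t$ and $\beta w_{t-1}$, and $Z_T$ lies below both $w_T$ and $\beta w_T$. The number $w_0$ is auxiliary.

Finally, add a top block $Z_0=w_1+hU$, and let $F$ be the mixture that draws from $Z_s$ with probability $f_s$. Since $f_0>0$, exactly one $h\in\RR$ gives $F$ the mean $\mu$, and we choose this $h$.

The number $w_{T-1}$ equals $\delta\mu$ plus a constant. Let $\mu_0$ be the value of $\mu$ at which $w_{T-1}=w_T$.

\begin{lemma}\label{lem:construction}
Let $\mu>\mu_0$.
\begin{itemize}
\item[i)] We have $w_0>w_1>\cdots>w_T$.
\item[ii)] If also $w_1\ge0$, then $F$ has bounded support and a piecewise constant density. Moreover, for $t=1,\ldots,T$, the block $Z_s$ lies below $\beta w_t$ if $s\ge t$ and above $\beta w_t$ if $s<t$. Consequently $\PP[y>\beta w_t]=p_t$ and
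\begin{equation}\label{eq:hybrid}
w_{t-1}=\delta\,\EE[y]+\delta\,\EE\big[(w_t-y)^+\,\ind{y\le\beta w_t}\big].
\end{equation}
\end{itemize}
\end{lemma}

The intended cutoffs thus fit the data. It remains to choose $\mu$ so that \eqref{eq:hybrid} is the agent's own equation \eqref{eq:agent}.

\subsection{Choosing the Mean: Sophisticated Case}

The sophisticated agent's equation is \eqref{eq:hybrid} without the positive part. If $w_t\ge0$, a payoff below $\beta w_t$ is also below $w_t$, so the positive part is redundant. A large mean makes $w_t$ non-negative in every period before the last, and the position of the bottom block takes care of the last.

\subsection{Choosing the Mean: Naive Case}

The naive agent's equation is \eqref{eq:hybrid} without the indicator. If $w_t\le0$, a payoff below $w_t$ is also below $\beta w_t$, so the indicator is redundant. Intuitively, a naive agent who faces a burden expects tomorrow's self to reject fewer draws than that self really does. All the draws she expects to reject then lie in blocks that have already been built. Since Lemma \ref{lem:construction} asks for $w_1\ge0$, we choose the mean so that $w_1$ is exactly zero.

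\section{The Construction Extends to Partial Naivete}\label{sec:partial}

Both cases rest on keeping the predicted cutoff $\hatb w_t$ weakly below the actual cutoff $\beta w_t$. This calls for non-negative values when $\hatb\le\beta$ and non-positive values when $\hatb>\beta$, which suggests how to treat other beliefs.

\begin{theorem}[Partial Naivete]\label{thm:partial}
Let $p$ satisfy \eqref{eq:data}, and let $(\delta,\beta,\hatb)\in(0,1]^3$ and $\by\in\RR$. If $\hatb\le\beta$ or $\by<0$, then $p$ is rationalized by a distribution with bounded support and a piecewise constant density.
\end{theorem}

The proof uses the integrand of \eqref{eq:agent} in place of the positive part in \eqref{eq:w}. This integrand can be negative, so the comparison that orders the values may fail. We hold the sequence constant whenever it would fail to rise, and show that this never happens at the chosen mean.

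\section{Discussion}\label{sec:discussion}

The construction shows where identification is lost. Payoffs in the top block are accepted in every period, so completion times reveal their probability but not their size. Their size nevertheless shifts the value of waiting in every period before the last. This one degree of freedom suffices to make the cutoffs consistent with the blocks placed between them.

The top block may have to be wide, as in Example \ref{ex:three}, so our results do not address an analyst who can bound payoffs relative to a known penalty. We also make no claim when $\hatb>\beta$ and $\by\ge0$, a case that lies outside the theorems of HS as well.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:construction}:}
i) Since $\mu>\mu_0$, we have $w_{T-1}>w_T$. Suppose that $w_t>w_{t+1}\ge w_T$, and compare the sums in \eqref{eq:w} that define $w_{t-1}$ and $w_t$. The first has one additional non-negative term, and each of its other terms is at least as large as its counterpart in the second. Keeping only the terms with $s=T$ and using $Z_T<w_T$ gives
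\[
w_{t-1}-w_t\ \ge\ \delta f_T\,(w_t-w_{t+1})\ >\ 0 .
\]

ii) For $s\ge1$, part i) and $w_1\ge0$ give $Z_s<\beta w_s\le w_1$. The positive parts in \eqref{eq:w} can therefore be dropped at $t=1$. Substituting $\mu=\sum_{s=0}^T f_s\,\EE[Z_s]$ yields
\begin{equation}\label{eq:top}
w_0=\delta\Big(f_0\,\EE[Z_0]+\sum_{s=1}^T f_s\,w_1\Big)=\delta\Big(w_1+\frac{f_0h}{2}\Big).
\end{equation}
As $w_0>w_1\ge\delta w_1$, it follows that $h>0$. Every block is thus uniform on a non-degenerate bounded interval, and
\[
Z_T<\beta w_T<Z_{T-1}<\beta w_{T-1}<\cdots<Z_1<\beta w_1\le w_1<Z_0 .
\]
Hence $\PP[y>\beta w_t]=\sum_{s<t}f_s=p_t$, and \eqref{eq:w} is \eqref{eq:hybrid}. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
By Lemmas \ref{lem:value} and \ref{lem:construction}, it suffices to find $\mu>\mu_0$ such that $w_1\ge0$ and \eqref{eq:hybrid} coincides with \eqref{eq:agent}.

\medskip
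\noindent\textsl{Sophisticated agent:} Take $\mu>\mu_0$ so large that $w_{T-1}\ge0$. Then $w_t\ge0$ for all $t<T$, so for these $t$ the inequality $y\le\beta w_t$ implies $y\le w_t$. The implication also holds almost surely for $t=T$, because a draw $y\le\beta w_T$ comes from the block $Z_T<w_T$. The positive part in \eqref{eq:hybrid} can thus be dropped, which gives \eqref{eq:agent} with $\hatb=\beta$.

\medskip
\noindent\textsl{Fully naive agent:} Here $w_T<0$. Since $\EE[(a+bU)^+]$ is continuous in $(a,b)$, each $w_t$ is continuous in $\mu$. At $\mu=\mu_0$ the sequence is constant: as long as the values equal $w_T$, each new block equals $\beta w_T\ge w_T$ and adds nothing to \eqref{eq:w}. So $w_1=w_T<0$ at $\mu_0$, whereas $w_1\ge\delta\mu>0$ for large $\mu$. By the intermediate value theorem, $w_1=0$ for some $\mu>\mu_0$. For this $\mu$ and all $t\ge1$ we have $w_t\le0$, and hence $w_t\le\beta w_t$. The indicator in \eqref{eq:hybrid} can thus be dropped, which gives \eqref{eq:agent} with $\hatb=1$. \qed

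\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:partial}:}
As before, let $T\ge2$. Write $\psi(w,z)=(w-z)\ind{z\le\hatb w}$, and run the construction with \eqref{eq:w} replaced by
\[
w_{t-1}=\max\{w_t,r_t\},\qquad r_t=\delta\mu+\delta\sum_{s=t}^T f_s\,\EE[\psi(w_t,Z_s)] .
\]
Say that the recursion \emph{stalls} at $t$ if $r_t\le w_t$. Because $Z_T<\hatb w_T\le\hatb w_t$, we always have $\psi(w_t,Z_T)=w_t-Z_T$. In particular, the recursion stalls at $T$ exactly if $\mu\le\mu_0$.

If $w'\ge\max\{0,w\}$, then $\hatb w\le\hatb w'\le w'$, and so $\psi(w',z)\ge\max\{0,\psi(w,z)\}$ for every $z$. Comparing sums term by term therefore shows that, for $t<T$,
\begin{equation}\label{eq:nostall}
\text{no stall at $t+1$ and } w_t\ge0\quad\Longrightarrow\quad r_t-w_t=r_t-r_{t+1}\ge\delta f_T(w_t-w_{t+1})>0 .
\end{equation}
This holds whatever the distributions of $Z_1,\ldots,Z_{T-1}$. We now arrange that
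\begin{equation}\label{eq:goal}
\text{the recursion never stalls,}\qquad w_1\ge0,\qquad Z_s>\hatb w_t\ \text{ for } 1\le s<t\le T .
\end{equation}

\medskip
\noindent\textsl{The case $\hatb\le\beta$:} Take $\mu$ so large that $\beta w_{T-1}>|w_T|$. Before continuing the recursion, redefine $Z_{T-1}$ to be uniform on the subinterval $(|w_T|,\beta w_{T-1})$ of $(\beta w_T,\beta w_{T-1})$. By \eqref{eq:nostall} there is no stall, and $w_t>0$ for $t<T$. For $1\le s<t$ we have $Z_s>\beta w_t\ge\hatb w_t$ if $t<T$, and $Z_s>|w_T|\ge\hatb w_T$ if $t=T$. This gives \eqref{eq:goal}.

\medskip
\noindent\textsl{The case $\hatb>\beta$:} Now $w_T<0$. Suppose that the recursion stalls for a given $\mu$, and let $k$ be the largest index at which it does. Then $w_k<0$, either because $k=T$ or by \eqref{eq:nostall}. If $k\ge2$, then $w_{k-1}=w_k$ and $Z_{k-1}=\beta w_k>\hatb w_k$, so $r_{k-1}=r_k$ and the recursion stalls again. Repeating this step shows that
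\begin{equation}\label{eq:stuck}
w_1=\cdots=w_k<0 .
\end{equation}

It follows that $\PP[Z_s=\hatb w_t]=0$ for every $\mu$ and all $1\le t\le s\le T$. Indeed, either $Z_s$ has a density, or there is a stall with $k>s$, in which case $Z_s=\beta w_k>\hatb w_k=\hatb w_t$. The function $\psi$ is locally bounded and is continuous off the line $z=\hatb w$. Dominated convergence and backward induction therefore show that each $w_t$ is continuous in $\mu$.

At $\mu_0$ we have $w_1<0$ by \eqref{eq:stuck}, whereas $w_1\ge r_T\ge\delta\mu>0$ for large $\mu$. Choose $\mu$ with $w_1=0$. By \eqref{eq:stuck} there is no stall. For $1\le s<t$ we have $Z_s>\beta w_t\ge\hatb w_t$, since $w_t\le0$. This again gives \eqref{eq:goal}.

\medskip
\noindent\textsl{Completing the distribution:} In either case, add the top block $Z_0=w_1+hU$ that makes the mean $\mu$. For $s\ge1$ we have $Z_s<w_1$, and so $\psi(w_1,Z_s)\le w_1-Z_s$. The calculation in \eqref{eq:top} now gives $w_1<w_0\le\delta(w_1+f_0h/2)$, so $h>0$. The blocks are therefore non-degenerate and ordered as in the proof of Lemma \ref{lem:construction}, and $\PP[y>\beta w_t]=p_t$. By \eqref{eq:goal} and $Z_0>w_1\ge\hatb w_t$, we have $\psi(w_t,Z_s)=0$ for all $s<t$. Thus $w_{t-1}=r_t$ is equation \eqref{eq:agent}, and Lemma \ref{lem:value} applies. \qed

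\end{document}
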